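# Topology Leakage of Average Consensus Under Topology-Independent Noise: Metric, Lower Bound, and Order-Optimal Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-correlated decaying noises are known to bias the least squares estimate of a network topology. This paper asks what noise can hide from an adversary who knows the noise law, records the whole infinite trajectory, and uses any estimator. We consider $n\ge3$ nodes that start away from consensus, and doubly stochastic topologies with contraction factor at most $\rho\in(0,1)$. The noise law does not depend on the topology, and the noise has exponential rate at most $r\in(\rho,1]$. Leakage is measured by the worst-case Kullback–Leibler divergence per squared distance between topologies, in units of one noisy observation. We prove that the smallest achievable leakage is $n/(r-\rho)^2$, up to absolute constants. The lower bound allows any amplitude, distribution and correlation. The upper bound is attained by passing decaying noise through a secret random matrix filter, which keeps exact consensus and requires randomness shared by the nodes. Gaussian noises of these rates always have infinite leakage. For row-stochastic consensus matrices, we determine which pairs of topologies can have finite divergence under zero asymptotic state deviation.

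## I. Introduction

The states of a network system carry information about who interacts with whom. Under i.i.d. process noise, ordinary least squares (OLS) recovers the interaction matrix from one trajectory [2], [3]. Filtering methods also recover the links under stationary colored noises that are uncorrelated across nodes [4], [5]. When the states are physically visible, as in a robot team, encrypting the messages does not remove this risk.

Li, Wang, He, Chen and Guan [1] studied how to resist such inference by adding noise to the updates, subject to a vanishing deviation from the noise-free state. They proposed polynomially decaying noises with one-lag or multi-lag dependence, for which their OLS error metric does not vanish. That guarantee concerns one estimator, and an adversary who knows the lag coefficients can undo the filtering. Correlation between nodes was left for future work in [1].

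Other defenses change the model. Differential privacy for the topology has been obtained by perturbing the released outputs [6]. The recent designs [7], [8] modify the dynamics by feedback, and [8] assumes that the observer does not know the design. For the privacy of initial states, differential privacy is incompatible with exact average consensus [9].

These results leave a basic question about the model of [1]. *Can one public noise law, chosen without knowing the topology, keep exact consensus and leak only a finite amount over an infinite horizon? If so, how small can that amount be?* A positive answer needs a noise law that absorbs every change of the dynamics. A converse must cover noises that have no density, moments or mixing property. Our contributions are as follows.

- (*Lower bound*) We define the equivalent observation number of a noise law. For doubly stochastic topologies with contraction factor at most $\rho$ and a non-consensus initial state, it is at least $(n-2)/(2(r-\rho)^2)$ for every topology-independent noise of rate $r\in(\rho,1]$. It is infinite if the noise is also Gaussian.
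- (*Order-optimal design*) In the same setting, we construct a noise of finite expected energy, correlated across nodes, whose equivalent observation number is at most $2\cdot10^4(n-1)/(r-\rho)^2$. It preserves the average exactly, and no estimator of the topology is consistent.
- (*Row-stochastic topologies*) A noise law that gives zero asymptotic deviation for all row-stochastic consensus matrices must disclose one linear equation for each row. Under a one-lag version of our design, any two topologies that satisfy the same equations have finite divergence.

We know of no earlier topology-independent process noise with a finite infinite-horizon leakage guarantee, and of no earlier lower bound that covers all such noises.

Several ideas come from elsewhere. Making the logarithmic derivative of a matrix function Gaussian is the classical route to quasi-invariant measures on path groups [10], [11]. We use a causal power-series version, which in the scalar case is a randomized form of Bloomfield's exponential model [12]. Bounding an energy from below through a bounded vector field of positive divergence is familiar from spectral estimates such as McKean's [13]. Integration by parts over the parameter is also used in score attacks [14].

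Section II formulates the problem. Section III gives the lower bounds, Section IV the design, and Section V the extension. Section VI concludes, and the longer proofs are collected in the Appendix.

## II. Preliminaries and Problem Formulation

### A. Notations and Basic Facts

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Let $n\ge3$, $d=n-1$ and $J=\mathbf 1\mathbf 1^{\mathsf T}/n$. Fix $V\in\mathbb R^{n\times d}$ with $V^{\mathsf T}V=I$ and $VV^{\mathsf T}=I-J$.

A sequence $(f_t)_{t\ge0}$ of vectors or matrices is identified with the series $f(z)=\sum_t f_tz^t$. A prime denotes $d/dz$, and
$$|f|_j^2=\sum_{t\ge0}(t+1)^{2j}\|f_t\|_F^2,\qquad j\in\{-1,0,1\}.$$

We use standard properties of the Kullback–Leibler divergence $\mathrm{KL}$ [15], [16]. It obeys the chain rule and the data processing inequality. On a sequence space, it is the limit of the finite-horizon divergences. For every event $\mathcal A$ and bounded function $\phi$,
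$$|\mathbb P(\mathcal A)-\mathbb Q(\mathcal A)|\le\sqrt{\mathrm{KL}(\mathbb P\|\mathbb Q)/2},\tag{1a}$$
$$\mathbb P(\mathcal A^c)+\mathbb Q(\mathcal A)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P\|\mathbb Q)},\tag{1b}$$
$$\mathbb E_{\mathbb P}\phi\le \mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^{\phi}.\tag{1c}$$

### B. System Model

As in [1], the state evolves by
$$x_{t+1}=Wx_t+\xi_t,\tag{2}$$
and $x_t^*=W^tx_0$ is the noise-free state. The initial state is deterministic. The following assumption holds in Sections II–IV.

**Assumption 1.** The initial state is not a multiple of $\mathbf 1$. For a given $\rho\in(0,1)$, the topology lies in
$$\mathcal W_\rho=\{W\text{ doubly stochastic}:\ \|W-J\|\le\rho\}.$$

The class contains both directed and undirected networks. Each member can be written as $W=J+VKV^{\mathsf T}$, where $K=V^{\mathsf T}WV$ and $\|K\|\le\rho$. The map $W\mapsto K$ preserves Frobenius distances, and $V^{\mathsf T}W=KV^{\mathsf T}$.

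A *mechanism* is a probability law $\mu$ of $(\xi_t)_{t\ge0}$ that does not depend on $W$. Any dependence across nodes and times is allowed. The mechanism has *rate* $r$ if
$$\limsup_{t\to\infty}\|\xi_t\|^{1/t}\le r\quad\text{almost surely}.$$
By the Borel–Cantelli lemma, every noise with bounded second moments has rate $1$. This includes all designs in [1].

### C. Problem of Interest

The adversary knows $\mu$ and observes $(x_t)_{t\ge0}$ exactly. Let $\mathbb P_W$ be the law of this trajectory. We use the following metric.

- **The equivalent observation number:**
$$N(\mu)=\sup_{W_1\ne W_2\in\mathcal W_\rho}\frac{2\,\mathrm{KL}(\mathbb P_{W_1}\|\mathbb P_{W_2})}{\|W_1-W_2\|_F^2}.\tag{3}$$

To see the unit, suppose that the adversary receives $T$ independent pairs $(x,Wx+\theta)$, with $x$ and $\theta$ independent standard Gaussian vectors. The ratio in (3) then equals $T$. Our problem is to find
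$$N^*(r)=\inf\big\{N(\mu):\ \mu\text{ has rate }r,\ \ x_t-x_t^*\to0\text{ a.s. for all }W\in\mathcal W_\rho\big\}.$$

**Remark 1.** Independence from $W$ means that the noise can be generated before the network is formed. It is a real restriction. For example, the $W$-dependent choice $\xi_t=\zeta_{t+1}-W\zeta_t$ with $\zeta_0=0$ gives $x_t=x_t^*+\zeta_t$. This is output perturbation, to which our lower bounds do not apply.

## III. Limits of Topology Preservation

This section builds a statistic that responds to the topology whatever the noise is, and derives the lower bound from it. Gaussian mechanisms are then treated separately.

### A. A Projector Statistic

Let $\mu$ have rate $r>\rho$, and put $y_t=V^{\mathsf T}x_t$. For $\lambda>r$, summing (2) gives
$$\sum_{t\ge0}\lambda^{-t-1}y_t=(\lambda I-K)^{-1}u(\lambda),\qquad u(\lambda)=y_0+\sum_{t\ge0}\lambda^{-t-1}V^{\mathsf T}\xi_t.\tag{4}$$
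The left side is observable, while $u(\lambda)$ does not involve $K$. Our statistic is the orthogonal projector onto the span of $k$ such discounted sums.

Let $\mathcal S$ be the Euclidean space of symmetric $d\times d$ matrices, with the trace inner product.

**Lemma 1.** Let $1\le k\le d$ and $\beta>0$. Let $\lambda_1,\dots,\lambda_k>0$ be distinct, and let $u_1,\dots,u_k\in\mathbb R^d$ be nonzero. Let $\mathcal O\subset\mathcal S$ be an open set on which $G_j=(\lambda_jI-K)^{-1}$ exists and satisfies $G_j\succeq\beta I$ for all $j$. Let $\Pi(K)$ be the orthogonal projector onto $\operatorname{span}\{G_ju_j: j\le k\}$.

Then $\Pi(K)$ has rank $k$ for almost every $K\in\mathcal O$. Moreover, every nonnegative $f\in C_c^\infty(\mathcal O)$ satisfies
$$-\int\langle\nabla f,\Pi\rangle\,dK\ \ge\ \beta k(d-k)\int f\,dK.\tag{5}$$

*Proof.* See Appendix A. ∎

In other words, the bounded vector field $K\mapsto\Pi(K)$ has divergence at least $\beta k(d-k)$. The vectors $u_j$ do not appear in this bound, so the distribution and size of the noise will play no role.

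### B. Lower Bound for All Mechanisms

**Theorem 1.** Under Assumption 1, every mechanism of rate $r\in(\rho,1]$ satisfies
$$N(\mu)\ge\frac{n-2}{2(r-\rho)^2}.\tag{6}$$
More precisely, let $W_0\in\mathcal W_\rho$ be symmetric, with positive entries and $\|W_0-J\|<\rho$. Let $\nu$ be the least eigenvalue of $V^{\mathsf T}W_0V$. The supremum in (3) over symmetric pairs in any neighborhood of $W_0$ is at least $(n-2)/(2(r-\nu)^2)$.

*Proof.* See Appendix B. ∎

Theorem 1 does not use the constraint $x_t-x_t^*\to0$. Even a polynomially growing noise leaks at least $(n-2)/(2(1-\rho)^2)$ observations. Letting $r\downarrow\rho$ also shows that every mechanism of rate $\rho$ has infinite leakage.

### C. Gaussian Mechanisms

**Theorem 2.** Let Assumption 1 hold, and let $\mu$ be a Gaussian mechanism of rate $1$, with arbitrary mean and covariance. If $W_1,W_2\in\mathcal W_\rho$ and $\operatorname{rank}(W_1-W_2)=n-1$, then $\mathbb P_{W_1}$ and $\mathbb P_{W_2}$ are mutually singular. In particular, $N(\mu)=\infty$.

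*Proof.* See Appendix C. ∎

Theorem 2 covers the designs of [1] with Gaussian inputs, for every decay exponent and every fixed choice of lag coefficients. It suggests making the coefficients themselves random.

## IV. Topology Preservation by Randomly Filtered Noises

Replacing one topology by another has the same effect on the trajectory as shifting the noise and passing it through a matrix filter. In this section we construct a noise whose law changes little under such operations.

### A. The Random Filter

Fix a dimension $m$ and parameters $\gamma\in(0,1]$ and $\sigma>0$. Put $\tau_t=\gamma(t+1)$ and
$$a_t=\frac{\tau_t^2}{1500\,\gamma\,(1+\tau_t^4)},\qquad b_t=\frac{\sigma^2\gamma}{1+\tau_t^2}.$$
Draw $A_t\in\mathbb R^{m\times m}$ with $\mathcal N(0,a_t/m)$ entries and $\theta_t\in\mathbb R^m$ with $\mathcal N(0,b_t/m)$ entries, all independent. Define
$$P_0=I,\qquad P_{t+1}=\frac1{t+1}\sum_{s=0}^tP_{t-s}A_s,\qquad \eta_t=\sum_{\ell=0}^tP_\ell\,\theta_{t-\ell}.\tag{7}$$
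Thus $\eta$ is a multi-lag noise with unbounded lag and random matrix coefficients. Its law is public, and the draws are secret.

The series $A(z)$ and $\theta(z)$ are almost surely analytic in the unit disc. There, (7) reads $P'=PA$ and $\eta=P\theta$. Hence $P$ is analytic and invertible in the disc, with $(P^{-1})'=-AP^{-1}$. Gronwall's inequality along a radius gives
$$\|P(z)\|^2,\ \|P(z)^{-1}\|^2\ \le\ \kappa(z):=\exp\Big(2\int_0^1\|A(sz)\|\,ds\Big).\tag{8}$$

**Lemma 2.** For $|z|<1$,
$$\mathbb E\,\kappa(z)^2\le4,\qquad \mathbb E\big[\kappa(z)^2\|A(z)\|^2\big]\le\frac1{16\gamma^2}.$$
Moreover, $\sum_t\mathbb E\|\eta_t\|^2\le4\sigma^2$.

*Proof.* See Appendix D. ∎

These bounds do not depend on $m$. They lead to the main property of the design, in which $\mathcal L$ denotes the law of a coefficient sequence.

**Lemma 3.** Let the matrix function $h$ and the vector function $g$ be deterministic and analytic in the unit disc, with real coefficients. Suppose that $h(0)=I$ and that $h$ is invertible throughout the disc. With $B=h^{-1}h'$,
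$$\begin{aligned}2\,\mathrm{KL}\big(\mathcal L(h(\eta+g))\,\|\,\mathcal L(\eta)\big)\le{}&1500\,m\Big(\frac4\gamma|B|_{-1}^2+\frac\gamma2|B|_0^2+8\gamma^3|B|_1^2\Big)\\&+\frac m{\sigma^2}\Big(\frac5\gamma|g|_0^2+8\gamma|g|_1^2\Big).\end{aligned}\tag{9}$$

*Proof.* See Appendix E. ∎

**Remark 2.** Replacing $P$ by $hP$ shifts $A$ by $P^{-1}BP$. This shift is causal. Because of the factor $1/(t+1)$ in (7), it is also one derivative smoother than $A$ when $h$ is smooth. The information released at successive steps is therefore summable.

### B. Order-Optimal Design

Take $m=d$, $\gamma=1-\rho/r$ and any $\sigma\ge\|x_0-Jx_0\|$. The proposed mechanism $\mu^\circ$ is
$$\xi_t=r^{t+1}V\eta_t.\tag{10}$$

**Theorem 3.** Let Assumption 1 hold and let $r\in(\rho,1]$. The mechanism $\mu^\circ$ has rate $r$. For every $W\in\mathcal W_\rho$, it keeps $Jx_t=Jx_0$ for all $t$, and
$$\sum_t\mathbb E\|\xi_t\|^2\le4\sigma^2,\qquad\sum_tr^{-2t}\,\mathbb E\|x_t-x_t^*\|^2\le\frac{4\sigma^2}{\gamma^2}.\tag{11}$$
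Its equivalent observation number satisfies
$$N(\mu^\circ)\le\bar N:=2\cdot10^4\,\frac{n-1}{(r-\rho)^2}.$$

*Proof.* See Appendix F. ∎

By (11), the state deviation vanishes almost surely and in mean square. Theorems 1 and 3 therefore solve our problem up to an absolute constant.

**Corollary 1.** Under Assumption 1, for $n\ge3$ and $\rho<r\le1$,
$$\frac{n-2}{2(r-\rho)^2}\ \le\ N^*(r)\ \le\ 2\cdot10^4\,\frac{n-1}{(r-\rho)^2}.$$

A total noise energy comparable to the initial disagreement $\|x_0-Jx_0\|^2$ already attains the optimal order. The next result translates the bound into inference errors.

**Corollary 2.** In the setting of Theorem 3, let $W_1\ne W_2\in\mathcal W_\rho$.

1. Every estimator $\hat W$, based on any part of the trajectory, satisfies
$$\max_{i=1,2}\mathbb P_{W_i}\Big(\|\hat W-W_i\|\ge\tfrac12\|W_1-W_2\|\Big)\ge\tfrac14e^{-\bar N\|W_1-W_2\|_F^2/2}.$$
2. Suppose that $W_i=I-wL_i$, where $L_1,L_2$ are the Laplacians of two unweighted undirected graphs that differ in one link. The two error probabilities of any test between them sum to at least $1-w\sqrt{\bar N}$.

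*Proof.* The two events $\{\|\hat W-W_i\|<\frac12\|W_1-W_2\|\}$ are disjoint, so (1b) gives the first claim. In the second, $\|W_1-W_2\|_F=2w$, and (1a) applies. ∎

For fixed $\rho$ and $r$ and weights $w=o(n^{-1/2})$, the second bound tends to $1$. In such networks, an adversary who knows all other links and watches forever does asymptotically no better than guessing the remaining link.

## V. Extension to Row-Stochastic Topologies

We now drop Assumption 1. Let $\mathcal R$ be the set of row-stochastic matrices for which $1$ is a simple eigenvalue and all other eigenvalues have modulus below $1$. This is the spectral setting of [1]. For $W\in\mathcal R$, define
$$x_\infty=\lim_{t\to\infty}W^tx_0,\qquad s=\sum_{t\ge0}(I-J)W^tx_0,\qquad S(W)=(x_\infty,s).$$
Since $(I-W)J=0$, telescoping gives
$$(I-W)s=x_0-x_\infty.\tag{12}$$
Conversely, (12) determines $x_\infty\in\operatorname{span}\{\mathbf 1\}$ and $s\perp\mathbf 1$ from $W$. Knowing $S(W)$ thus amounts to knowing one linear equation for each row of $W$.

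**Theorem 4.** Fix $x_0\in\mathbb R^n$, and let $W_1,W_2\in\mathcal R$.

1. Suppose that a mechanism gives $x_t-x_t^*\to0$ almost surely for every $W\in\mathcal R$. If $S(W_1)\ne S(W_2)$, then $\mathbb P_{W_1}$ and $\mathbb P_{W_2}$ are mutually singular.
2. Let $\xi_t=\eta_t-\eta_{t-1}$, where $\eta_{-1}=0$ and $\eta$ is given by (7) with $m=n$. Then $\sum_t\mathbb E\|x_t-x_t^*\|^2<\infty$ for every $W\in\mathcal R$. If $S(W_1)=S(W_2)$, then $\mathrm{KL}(\mathbb P_{W_1}\|\mathbb P_{W_2})<\infty$.

*Proof.* See Appendix G. ∎

The second mechanism is the one-lag design of [1], with its independent inputs replaced by (7). Under it, two topologies can be told apart with certainty only when the zero-deviation requirement forces this.

## VI. Conclusions

For average consensus on $\mathcal W_\rho$ with $n\ge3$, started away from consensus, the least leakage of a topology-independent noise of rate $r\in(\rho,1]$ is of order $n/(r-\rho)^2$ observations. A projector statistic gives the lower bound, and a random matrix filter attains it.

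The design uses shared secret randomness, exact real arithmetic and growing memory, and its constant has not been optimized. The metric is a worst case over pairs of weight matrices, so Theorem 1 does not decide whether a given link of a sparse unweighted graph can be hidden. That question and the exact constant in Corollary 1 remain open.

## Appendix

### A. Proof of Lemma 1

Write $Y_j=G_ju_j$ and $Y=[Y_1,\dots,Y_k]$.

*Part 1: The rank.* The function $\det(Y^{\mathsf T}Y)$ is rational on $\mathcal S$, so it suffices to find one point where it is nonzero. Choose an orthonormal basis $e_1,\dots,e_d$ with $e_j^{\mathsf T}u_j\ne0$ for $j\le k$. Take $K=\sum_{j\le k}(\lambda_j-\delta)e_je_j^{\mathsf T}$. The $\lambda_j$ are distinct and positive, so $\delta Y_j\to(e_j^{\mathsf T}u_j)e_j$ as $\delta\to0$. The columns of $Y$ are therefore independent for small $\delta>0$.

*Part 2: The divergence.* Let $E_1,\dots,E_p$ be an orthonormal basis of $\mathcal S$, where $p=d(d+1)/2$. Let $\partial_i$ be the derivative along $E_i$. For every $d\times d$ matrix $H$,
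$$\sum_iE_iHE_i=\tfrac12\big(\operatorname{tr}(H)I+H^{\mathsf T}\big).\tag{13}$$
For $\epsilon>0$, put $M=(YY^{\mathsf T}+\epsilon I)^{-1}$ and $\Pi_\epsilon=I-\epsilon M=MYY^{\mathsf T}$. This matrix is smooth on $\mathcal O$, with
$$\partial_iY_j=G_jE_iY_j,\qquad\partial_i\Pi_\epsilon=\epsilon M\big((\partial_iY)Y^{\mathsf T}+Y(\partial_iY)^{\mathsf T}\big)M.$$
Applying (13) with $H=MG_j$ yields
$$\begin{aligned}\sum_i\operatorname{tr}(E_i\,\partial_i\Pi_\epsilon)&=2\epsilon\sum_{i,j}Y_j^{\mathsf T}ME_iMG_jE_iY_j\\&=\epsilon\sum_j\Big(\operatorname{tr}(MG_j)\,Y_j^{\mathsf T}MY_j+Y_j^{\mathsf T}MG_jMY_j\Big)\\&\ge\beta\operatorname{tr}(I-\Pi_\epsilon)\operatorname{tr}(\Pi_\epsilon).\end{aligned}$$
Multiply by $f$ and integrate by parts. As $\epsilon\downarrow0$, we have $\Pi_\epsilon\to\Pi$ pointwise, with $0\preceq\Pi_\epsilon\preceq I$. Dominated convergence and Part 1 give (5). ∎

### B. Proof of Theorem 1

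*Part 1: The statistic.* Fix $\delta>0$. Let $\mathcal O\subset\mathcal S$ be an open ball around $V^{\mathsf T}W_0V$ on which $K\succeq(\nu-\delta)I$. Take it so small that every $W=J+VKV^{\mathsf T}$ with $K\in\mathcal O$ lies in $\mathcal W_\rho$ and in the given neighborhood. Let $N$ be the supremum in (3) over these topologies. We may assume $N<\infty$.

Almost surely, the function $u(\lambda)$ in (4) is analytic for $|\lambda|>r$ and tends to $y_0\ne0$ at infinity. It therefore has at most countably many zeros. By Fubini's theorem, we can fix distinct $\lambda_1,\dots,\lambda_k\in(r,r+\delta)$, with $k=\lfloor d/2\rfloor$, such that all $u(\lambda_j)$ are almost surely nonzero.

Let $\Pi$ be the projector onto the span of the corresponding sums (4). It is a bounded function of the trajectory alone. For almost every noise sequence, Lemma 1 applies with $\beta=(r-\nu+2\delta)^{-1}$.

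*Part 2: The mean of the statistic.* Put $\Pi_i=\operatorname{tr}(E_i\Pi)$ and $\Phi_i(K)=\mathbb E_W\Pi_i$. By (1a) and $N<\infty$, each $\Phi_i$ is Lipschitz on $\mathcal O$, hence differentiable almost everywhere. The noise law does not depend on $K$, so we may average (5) over the noise. Integrating by parts then gives
$$\sum_i\partial_i\Phi_i(K)\ge\beta k(d-k)\quad\text{for almost every }K\in\mathcal O.\tag{14}$$
Fix a point $K$ at which all $\Phi_i$ are differentiable, (14) holds, and $\Pi$ has rank $k$ almost surely. By Lemma 1 and Fubini's theorem, almost every $K$ qualifies.

*Part 3: The information bound.* Apply (1c) to the laws at $K+tE_i$ and at $K$, with $\phi=ct(\Pi_i-\Phi_i(K))$ and $c>0$. Dividing by $t^2$ and letting $t\downarrow0$ gives
$$c\,\partial_i\Phi_i\le\tfrac12N+\tfrac12c^2\operatorname{Var}(\Pi_i).$$
Optimizing over $c$ gives $\partial_i\Phi_i\le\sqrt{N\operatorname{Var}(\Pi_i)}$. Also,
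$$\sum_i\operatorname{Var}(\Pi_i)\le\mathbb E\big\|\Pi-\tfrac kdI\big\|_F^2=\frac{k(d-k)}d.$$
By (14) and the Cauchy–Schwarz inequality, $\beta k(d-k)\le\sqrt{Np\,k(d-k)/d}$. Since $k(d-k)\ge(d^2-1)/4$,
$$N\ge\frac{2\beta^2k(d-k)}{d+1}\ge\frac{\beta^2(n-2)}2.$$
Letting $\delta\downarrow0$ proves the local claim. For (6), take $W_0=\nu I+(1-\nu)J$ and let $\nu\uparrow\rho$. ∎

### C. Proof of Theorem 2

We use two facts about Gaussian measures on a countable product of lines [17, Chs. 2 and 6].

- The Cameron–Martin space lies in every measurable linear subspace that has full measure for the centered law.
- (Feldman–Hájek) Two Gaussian measures are either equivalent or singular. If they are equivalent, their Cameron–Martin spaces coincide, the two norms are equivalent, and the inner products differ by a Hilbert–Schmidt operator.

Let $y_t=V^{\mathsf T}x_t$ and $K_i=V^{\mathsf T}W_iV$. The rank assumption says that $K_1-K_2$ is invertible. Put
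$$U(z)=y_0+z\sum_tV^{\mathsf T}\xi_tz^t,\qquad h=(I-zK_2)(I-zK_1)^{-1}.$$
The observable series $(I-zK_2)y$ equals $hU$ under $W_1$ and $U$ under $W_2$. Suppose that these two Gaussian laws are not singular, and hence equivalent.

If $U$ is deterministic, then $0=(h-I)U=z(K_1-K_2)(I-zK_1)^{-1}U$. This forces $U=0$, contrary to $y_0\ne0$.

Otherwise, the complexified Cameron–Martin space $\mathcal H$ of $U$ is nonzero. The centered law is that of the difference of two independent copies of $U$, divided by $\sqrt2$. By the first fact, all elements of $\mathcal H$ are analytic in the unit disc.

The Cameron–Martin space of $hU$ is $h\mathcal H$, with the transported norm. By the second fact, multiplication by $h$ is a bounded invertible operator $T$ on $\mathcal H$, and $TT^*-I$ is compact. By polar decomposition, $T$ is a compact perturbation of a unitary operator. Hence $T-\omega I$ is Fredholm for $|\omega|\ne1$, and it is invertible at $\omega=0$ and for large $|\omega|$. By the analytic Fredholm theorem, the spectrum of $T$ has at most countably many points off the unit circle.

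For all but countably many $z$ in the disc, $\mathcal H_z=\{f(z):f\in\mathcal H\}$ is a nonzero subspace of $\mathbb C^d$, and it is invariant under $h(z)$. Let $\omega$ be an eigenvalue of $h(z)$ on $\mathcal H_z$. Then $h(z)-\omega I$ is not onto $\mathcal H_z$, so $T-\omega I$ is not onto $\mathcal H$. Every such $z$ is therefore a root of
$$\chi_\omega(z)=\det\big((1-\omega)I-z(K_2-\omega K_1)\big)$$
for some $\omega$ in the spectrum of $T$.

No $\chi_\omega$ is the zero polynomial, because $\chi_\omega(0)=(1-\omega)^d$ and $\chi_1(z)=z^d\det(K_1-K_2)$. The spectral points off the circle thus give countably many roots. The real algebraic set $\{(\omega,z):|\omega|=1,\ \chi_\omega(z)=0\}$ has finite fibers over the circle, so its dimension is at most one. Its projection to the $z$-plane has zero area. The roots cannot cover almost all of the disc, which is a contradiction.

Finally, the pair $J$ and $\rho I+(1-\rho)J$ meets the rank assumption, so $N(\mu)=\infty$. ∎

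### D. Proof of Lemma 2

For $0\le q<1$ and $j\in\{0,2,4\}$,
$$\sum_{t\ge0}(t+1)^jq^{2t}\le(1-q)^{-j-1}.\tag{15}$$
Indeed, these sums have denominator $(1-q^2)^{j+1}$ and numerators $1$, $1+q^2$ and $1+11q^2+11q^4+q^6$, respectively. Each numerator is at most $(1+q)^{j+1}$.

*Part 1: The variance profile.* Let $v(s)=\sum_ta_ts^{2t}$. By (15), $1500\,v(s)\le\gamma(1-s)^{-3}$. Also,
$$1500\,v(1)\le\gamma^{-2}\int_0^\infty\min\{\tfrac12,\tau^{-2}\}\,d\tau=\sqrt2\,\gamma^{-2}.$$
Using the first bound on $[0,1-\gamma]$ and the second on $[1-\gamma,1]$ gives
$$\int_0^1\sqrt{2v(s)}\,ds\le(2+2^{1/4})\sqrt{2/1500}<\tfrac18.\tag{16}$$

*Part 2: The moments.* Let $Z$ be the spectral norm of an $m\times m$ matrix with independent $\mathcal N(0,1/m)$ entries. The bound $\mathbb EZ\le2$ [18] and Gaussian concentration for Lipschitz functions [19] give $\mathbb Ee^Z\le e^{5/2}<13$.

For $|w|\le s\le1$ with $|w|<1$, the real and imaginary parts of $A(w)$ each have i.i.d. centered Gaussian entries. Their variances $v_1/m$ and $v_2/m$ satisfy $v_1+v_2\le v(s)$, so $\sqrt{v_1}+\sqrt{v_2}\le\sqrt{2v(s)}$. The triangle inequality and convexity yield
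$$\mathbb E\exp\big(\|A(w)\|/\sqrt{2v(s)}\big)\le13.\tag{17}$$
By (16), (17) and Jensen's inequality,
$$\mathbb E\kappa(z)^4=\mathbb E\exp\Big(8\int_0^1\|A(sz)\|\,ds\Big)\le13.$$
Hence $\mathbb E\kappa^2\le4$ and $\mathbb E\kappa\le2$. Since $x^4\le5e^x$ for $x\ge0$, (17) also gives $\mathbb E\|A(z)\|^4\le65\,(2v(1))^2$. Therefore
$$\mathbb E\big[\kappa^2\|A\|^2\big]\le\sqrt{13\cdot65}\,\frac{2\sqrt2}{1500\,\gamma^2}<\frac1{16\gamma^2}.$$

*Part 3: The energy.* We have $\sum_tb_t\le\sigma^2\int_0^\infty(1+\tau^2)^{-1}d\tau\le2\sigma^2$. Since $P$ and $\theta$ are independent, (8) gives $\mathbb E\|\eta(z)\|^2\le4\sigma^2$. Average this over a circle, apply Parseval's identity, and let the radius increase to $1$. ∎

### E. Proof of Lemma 3

*Part 1: A causal shift of the Gaussian inputs.* Define
$$C=P^{-1}BP,\qquad c=P^{-1}g,\qquad\tilde A=A+C,\qquad\tilde\theta=\theta+c.$$
Then $(hP)'=hBP+hPA=(hP)\tilde A$ and $(hP)(0)=I$. Running (7) on $(\tilde A,\tilde\theta)$ thus produces the filter $hP$ and the output $hP\tilde\theta=h(\eta+g)$.

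The coefficients $C_t$ and $c_t$ depend only on $P_0,\dots,P_t$, hence only on $A_0,\dots,A_{t-1}$. By induction, $(\tilde A_s,\tilde\theta_s)_{s<t}$ and $(A_s,\theta_s)_{s<t}$ generate the same $\sigma$-field. Given this past, $(\tilde A_t,\tilde\theta_t)$ is Gaussian with mean $(C_t,c_t)$ and the covariance of $(A_t,\theta_t)$. By data processing and the chain rule, the left side of (9) is at most
$$\begin{aligned}m\,\mathbb E\sum_t\Big(\frac{\|C_t\|_F^2}{a_t}+\frac{\|c_t\|^2}{b_t}\Big)={}&1500\,m\,\mathbb E\big[\gamma^{-1}|C|_{-1}^2+\gamma^3|C|_1^2\big]\\&+\frac m{\sigma^2}\,\mathbb E\big[\gamma^{-1}|c|_0^2+\gamma|c|_1^2\big].\end{aligned}\tag{18}$$

*Part 2: The size of the shift.* Differentiation gives
$$(zC)'=P^{-1}(zB)'P+z(CA-AC),\qquad(zc)'=P^{-1}(zg)'-zAc.$$
By (8) and Lemma 2, at each point of the disc,
$$\mathbb E\|C\|_F^2\le4\|B\|_F^2,\qquad\mathbb E\|(zC)'\|_F^2\le8\|(zB)'\|_F^2+\frac{\|B\|_F^2}{2\gamma^2},$$
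$$\mathbb E\|c\|^2\le4\|g\|^2,\qquad\mathbb E\|(zc)'\|^2\le8\|(zg)'\|^2+\frac{\|g\|^2}{8\gamma^2}.$$
For any $f$ analytic in the disc, we have $|f|_1=|(zf)'|_0$. By Parseval's identity, $|f|_0^2$ is the increasing limit of the circle averages of $\|f\|_F^2$, and
$$|f|_{-1}^2=\frac2\pi\int_{|z|<1}\|f(z)\|_F^2\,\log\frac1{|z|}\ d\mathrm{Area}(z).$$
The pointwise bounds can therefore be integrated, which gives
$$\mathbb E|C|_{-1}^2\le4|B|_{-1}^2,\qquad\mathbb E|C|_1^2\le8|B|_1^2+\frac{|B|_0^2}{2\gamma^2},$$
$$\mathbb E|c|_0^2\le4|g|_0^2,\qquad\mathbb E|c|_1^2\le8|g|_1^2+\frac{|g|_0^2}{8\gamma^2}.$$
Substituting these into (18) proves (9). ∎

### F. Proof of Theorem 3

*Part 1: Convergence.* Since $JV=0$, the average is constant. Put $y_t=r^{-t}V^{\mathsf T}x_t$ and $F=K/r$. Then $\|F\|\le q:=1-\gamma$ and $y_{t+1}=Fy_t+\eta_t$, that is,
$$y=R\,(y_0+z\eta),\qquad R=(I-zF)^{-1}.$$
The rescaled state deviation is $zR\eta$, and $\|R(z)\|\le1/\gamma$ in the disc. Lemma 2 now gives (11). It also shows that $\eta_t\to0$ almost surely, so (10) has rate $r$.

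*Part 2: Exchanging two topologies.* For $W_1,W_2\in\mathcal W_\rho$, define $F_i$ and $R_i$ as above, and set
$$\Delta=F_1-F_2,\qquad h=R_2^{-1}R_1=I+z\Delta R_1.$$
The resolvent identity $R_1-R_2=zR_1\Delta R_2=zR_2\Delta R_1$ gives $h^{-1}\Delta R_1=\Delta R_2$. Also, $h'=\Delta R_1^2$.

The trajectory generated by $F_1$ and $\eta$ is also generated by $F_2$ and the noise $\eta+\Delta R_1(y_0+z\eta)$. This noise equals $h(\eta+g)$, and in the notation of Lemma 3,
$$g=\Delta R_2y_0,\qquad B=h^{-1}h'=\Delta R_2R_1.\tag{19}$$
By data processing, $2\,\mathrm{KL}(\mathbb P_{W_1}\|\mathbb P_{W_2})$ is at most the right side of (9).

*Part 3: Evaluating the bound.* From (19),
$$\|B_t\|_F\le(t+1)q^t\|\Delta\|_F,\qquad\|g_t\|\le\sigma q^t\|\Delta\|_F.$$
By (15), we have $|B|_j^2\le\gamma^{-2j-3}\|\Delta\|_F^2$ for $j=-1,0,1$, and $|g|_j^2\le\sigma^2\gamma^{-2j-1}\|\Delta\|_F^2$ for $j=0,1$. Therefore
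$$2\,\mathrm{KL}(\mathbb P_{W_1}\|\mathbb P_{W_2})\le(1500\cdot12.5+13)\,\frac{d\,\|\Delta\|_F^2}{\gamma^2}.$$
The claim follows from $\|\Delta\|_F/\gamma=\|W_1-W_2\|_F/(r-\rho)$. ∎

### G. Proof of Theorem 4

*Part 1: Necessity.* Write $\delta_t=x_t-x_t^*$. Let $e_i$ be a standard basis vector. For $W=\mathbf 1e_i^{\mathsf T}\in\mathcal R$, the $i$-th entry of $\delta_T$ is $\sum_{t<T}\xi_t^i$. The hypothesis thus forces $\sum_{t<T}\xi_t\to0$ almost surely. For any $W\in\mathcal R$, it follows that
$$(I-W)\sum_{t<T}\delta_t=\sum_{t<T}\xi_t-\delta_T\to0.$$
The kernel of $I-W$ is spanned by $\mathbf 1$, so $(I-J)\sum_{t<T}\delta_t\to0$. Hence
$$\Big(\lim_tx_t,\ \sum_t(I-J)x_t\Big)=S(W)\qquad\mathbb P_W\text{-almost surely}.$$
The left side is a function of the trajectory, which proves the first claim.

*Part 2: Achievability.* For $W\in\mathcal R$ with stationary distribution $\pi$,
$$R=(I-zW)^{-1}=\frac{\mathbf 1\pi^{\mathsf T}}{1-z}+R^\circ,$$
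where $R^\circ$ is analytic on a neighborhood of the closed unit disc. Here $\xi=(1-z)\eta$, so $\delta=z(1-z)R\eta$. The factor $(1-z)R$ is bounded on the disc, and Lemma 2 gives $\sum_t\mathbb E\|\delta_t\|^2<\infty$.

Now let $S(W_1)=S(W_2)=(x_\infty,s)$ and $\Delta=W_1-W_2$. Then $\Delta\mathbf 1=0$, and $\Delta s=0$ by (12). By the calculation leading to (19), the trajectory under $W_1$ is reproduced under $W_2$ by the noise $(1-z)h(\eta+g)$, where
$$h=R_2^{-1}R_1,\qquad g=\frac{\Delta R_2x_0}{1-z},\qquad B=\Delta R_2R_1.$$
Since $\Delta\mathbf 1=0$ and $R_2\mathbf 1=\mathbf 1/(1-z)$, we have $\Delta R_2=\Delta R_2^\circ$ and $B=\Delta R_2^\circ R_1^\circ$. At $z=1$, the numerator of $g$ equals $\sum_t\Delta W_2^tx_0=\Delta s=0$.

Thus $B$ and $g$ are both analytic on a neighborhood of the closed disc, and their coefficients decay exponentially. The right side of (9) is finite, and data processing completes the proof. ∎
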